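\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\qed}{\hfill$\square$}
\newcommand{\pr}{\mathsf{P}}
\newcommand{\ep}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bX}{\mathbf{X}}

\begin{document}

\title{A Short Proof of the Rate of Convergence of\\
Adaptive Covariance Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cai and Liu (2011) showed that a sparse covariance matrix is estimated at the
optimal spectral norm rate when each sample covariance is thresholded at
$\delta\sqrt{\log p}$ estimated standard errors, for any $\delta\ge2$. We give
a short, self-contained proof of their theorem. It covers the critical value
$\delta=2$, their whole class of thresholding functions, and both exponential
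and polynomial tails. Instead of showing that no error exceeds its threshold,
we bound the total amount by which the thresholds are exceeded. A single
exponential moment controls this amount, the estimated variances and the sample
means. The tools are Taylor's formula and Markov's inequality, and no normal
approximation is needed. The proof also gives an explicit constant and a
smaller exceptional probability.
\end{abstract}

\noindent{\bf Keywords:} Adaptive thresholding, elementary proof, exponential
moment, self-normalization, sparse covariance matrix, spectral norm.

\section{Introduction}
\label{intro.sec}

Suppose that $\bX_1,\dots,\bX_n$ are independent copies of a random vector
$\bX=(X_1,\dots,X_p)$ whose covariance matrix $\bS_0=(\sigma_{ij})$ is sparse.
The dimension $p$ may far exceed $n$. A standard way to estimate $\bS_0$ is to
threshold the sample covariances
\[
\hat\sigma_{ij}=\frac1{n-1}\sum_{k=1}^n(X_{ki}-\bar X_i)(X_{kj}-\bar X_j),
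\qquad \bar X_i=\frac1n\sum_{k=1}^nX_{ki}.
\]

Bickel and Levina (2008), El Karoui (2008) and Rothman, Levina and Zhu (2009)
studied rules with one threshold for all entries, and Cai and Zhou (2012) found
the minimax rate under the spectral norm. Cai and Liu (2011) gave each entry
its own threshold, equal to $\delta\sqrt{\log p}$ times its estimated standard
error. Their main result, Theorem 1 of that paper, is that for every
$\delta\ge2$ this estimator attains the optimal rate
$s_0(p)(\log p/n)^{(1-q)/2}$ over the class
\begin{equation}\label{class}
\mathcal U_q^\star=\Big\{\bS\succ0:\
\max_i\sum_{j=1}^p(\sigma_{ii}\sigma_{jj})^{(1-q)/2}|\sigma_{ij}|^q
\le s_0(p)\Big\},\qquad 0\le q<1,
\end{equation}
where $0^0=0$. The explicit value $\delta=2$ frees the procedure from unknown
constants. It is also what makes the theorem delicate.

The difficulty, and our way around it, can be seen in an idealized model. Let
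the standardized errors be $p^2$ standard normal variables $z_{ij}$, with any
dependence, and let the threshold be $x=2\sqrt{\log p}$. Chernoff's bound gives
$\pr(\max_{i,j}|z_{ij}|>x)\le2p^2e^{-x^2/2}=2$, which says nothing. To show
that no error exceeds $x$ one needs the extra factor $1/x$ in the normal tail.
In the real problem this factor has to be obtained for studentized sums of
non-Gaussian products. On the other hand, the inequality $u_+\le e^{xu}/x$ and
the same exponential moment give
\begin{equation}\label{ideal}
\ep\sum_{i,j}(|z_{ij}|-x)_+\le\frac{2p^2e^{-x^2/2}}{x}=\frac2x .
\end{equation}
So, with probability at least $1-2/x^2$, the excesses of all $p^2$ errors add
up to no more than one threshold. An additional error of that size does not
change the rate. The purpose of this paper is to turn (\ref{ideal}) into a
complete proof of the theorem of Cai and Liu.

Section \ref{method.sec} recalls the estimator. Section \ref{theory.sec} states
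the theorem and compares our argument with earlier ones. Section
\ref{discussion.sec} discusses its scope, and Section \ref{proof.sec} contains
the whole proof.

\section{The adaptive thresholding estimator}
\label{method.sec}

The estimator of Cai and Liu (2011) is
$\hat\bS^\star(\delta)=\big(s_{\lambda_{ij}}(\hat\sigma_{ij})\big)_{p\times p}$,
with thresholds given by
\[
\lambda_{ij}=\delta\sqrt{\frac{\hat\theta_{ij}\log p}{n}},\qquad
\hat\theta_{ij}=\frac1n\sum_{k=1}^n
\big[(X_{ki}-\bar X_i)(X_{kj}-\bar X_j)-\hat\sigma_{ij}\big]^2 .
\]
As in their paper, $s_\lambda$ may be any thresholding function such that, for
a constant $c>0$,
\begin{itemize}
\item[(i)] $|s_\lambda(z)|\le c|y|$ whenever $|z-y|\le\lambda$;
\item[(ii)] $s_\lambda(z)=0$ whenever $|z|\le\lambda$;
\item[(iii)] $|s_\lambda(z)-z|\le\lambda$ for every $z$.
\end{itemize}
Soft thresholding and the adaptive lasso rule are examples.

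\section{Theoretical properties}
\label{theory.sec}

We first fix notation. Let $Y_i=(X_i-\ep X_i)/\sqrt{\sigma_{ii}}$ and
$u_+=\max(u,0)$. For a matrix $\boldsymbol A$, write $\|\boldsymbol A\|_2$ for
the spectral norm and $\|\boldsymbol A\|_{L_1}$ for the largest absolute column
sum. If $\boldsymbol A$ is symmetric, then
$\|\boldsymbol A\|_2\le\|\boldsymbol A\|_{L_1}$. Limits are taken as
$n\to\infty$ with $p=p_n\ge2$. The generic constant $C$ and the constants in
$O(\cdot)$ depend only on $\delta$ and the constants in the conditions below.
How large $n$ must be depends only on these and on the sequence $p_n$.

\subsection{Rate of convergence}

The two sets of conditions are those of Cai and Liu (2011). Both include the
requirement $\min_{i,j}\Var(Y_iY_j)\ge\tau_0$ for some $\tau_0>0$.

\medskip
{\bf (C1). (Exponential-type tails)} $\log p=o(n^{1/3})$ and
$\max_i\ep\exp(\eta Y_i^2)\le K_1$, for some $\eta>0$.

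\medskip
{\bf (C2). (Polynomial-type tails)} $p\le c_1n^\gamma$ and
$\max_i\ep|Y_i|^{4\gamma+4+\epsilon}\le K_1$, for some
$\gamma,c_1,\epsilon>0$.

\medskip
Put $\kappa=2K_1/\eta^2$ under (C1) and $\kappa=K_1$ under (C2). In both cases
$1\le\ep Y_i^4\le\kappa$.

\begin{theorem}\label{main}
Fix $\delta\ge2$ and $0\le q<1$, and let
$C_0=2(c+2)(2\delta\sqrt\kappa)^{1-q}$. Uniformly over
$\bS_0\in\mathcal U_q^\star$, the bound
\begin{equation}\label{rate}
\|\hat\bS^\star(\delta)-\bS_0\|_2\le\|\hat\bS^\star(\delta)-\bS_0\|_{L_1}
\le C_0\,s_0(p)\Big(\frac{\log p}{n}\Big)^{(1-q)/2}
\end{equation}
holds with probability at least $1-O(\pi_n)$, where
\[
\pi_n=\begin{cases}
(\log p)^{-1}p^{2-\delta^2/2}&\text{under (C1)},\\[2pt]
(\log p)^{-1}p^{2-\delta^2/2}+n^{-\epsilon/8}&\text{under (C2)}.
\end{cases}
\]
\end{theorem}

Theorem 1 of Cai and Liu (2011) has $(\log p)^{-1/2}p^{2-\delta}$ in place of
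$(\log p)^{-1}p^{2-\delta^2/2}$. Since $\delta^2/2\ge\delta$, both parts of
their theorem follow.

\begin{remark}{\rm
Cai and Liu list only $\delta,c,q,K_1$ as arguments of the constant. Under (C1)
this must be read with $\eta$ fixed. To see why, let the $X_i$ be independent
copies of a bounded variable with mean $0$, variance $1$ and fourth moment
$A\ge2$, and take $q=0$, $s_0(p)=1$ and $p\to\infty$ with $\log p=o(n^{1/3})$.
However large $A$ is, (C1) holds with $K_1=2$, $\tau_0=1$ and some $\eta>0$.
Yet soft thresholding misses $\sigma_{11}$ by
$(\delta\sqrt{A-1}+o_{\pr}(1))\sqrt{\log p/n}$.}
\end{remark}

\subsection{Comparison with earlier arguments}

Cai and Liu (2011) work on the event that
$|\hat\sigma_{ij}-\sigma_{ij}|\le\lambda_{ij}$ for all $i,j$. The work lies in
their Lemma 2, whose proof is in a separate supplement; our comparison is with
its statement. That lemma bounds the largest studentized error, retaining the
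factor $1/x$ of the normal tail. It also asserts uniform consistency of the
$\hat\theta_{ij}$ and a uniform bound on the sample means. The usual source of
the factor $1/x$ is a Cram\'er-type moderate deviation theorem, such as that of
Jing, Shao and Wang (2003). Later analyses of adaptive thresholding in more
general settings avoid the issue by leaving the multiplier unspecified or
taking it sufficiently large; see Fan, Liao and Mincheva (2013), Al-Ghattas and
Sanz-Alonso (2024) and Zhang and Gao (2026). They do not give the case
$\delta=2$.

The proof below needs neither the sharp tail estimate nor consistency of the
$\hat\theta_{ij}$. The fluctuation of the empirical variance is placed in the
same exponent as that of the empirical mean, where it contributes only to the
remainder of a Taylor expansion. One calculation then serves for all three
parts of the original lemma, under (C1) and (C2) alike.

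Two ingredients have well-known antecedents. Lemma \ref{det} is a pathwise form
of the decomposition behind the oracle inequality of Donoho and Johnstone
(1994), in which the risk of soft thresholding is bounded by an ideal risk plus
the contribution of noise above the threshold. Expanding a joint exponential
moment of a variable and its square is standard for self-normalized sums; see
Shao (1999) and Jing, Shao and Wang (2003). Also, Deshpande and Montanari
(2016) let noise entries survive soft thresholding of a covariance matrix, in a
Gaussian model and by a different method. What we add is the combination of the
two ingredients through the single statistic (\ref{T}). We know of no earlier
proof of the case $\delta=2$ that dispenses with a sharp tail estimate.

\section{Discussion}
\label{discussion.sec}

At $\delta=2$ our argument shows that the errors exceed their thresholds by
little in total. It does not show that none of them does so. It therefore does
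not reprove the separate theorem of Cai and Liu on exact support recovery at
$\delta=2$. Nor does it treat hard thresholding at $\delta=2$. That rule
violates (i) and is outside their Theorem 1, although they remark that their
results extend to it.

For $\delta>2$ hard thresholding needs only a small change. Choose $\delta'$
with $\sqrt{2\delta}<\delta'<\delta$, and run Section \ref{proof.sec} with
$\delta'$ in place of $\delta$ and with $1/2$ on the right of (\ref{event}).
The exceptional probability becomes $O(p^{2-\delta'^2/2})$, which is
$O((\log p)^{-1/2}p^{2-\delta})$, plus $O(n^{-\epsilon/8})$ under (C2). Now
$T(Z)\le-(\log2)/L$, so the right side of (\ref{excess}) is negative for large
$n$. Thus $|\hat\sigma_{ij}-\sigma_{ij}|\le\rho\lambda_{ij}$ for all $i,j$,
where $\rho=\delta'/\delta<1$. The error of hard thresholding at $\lambda_{ij}$
is then at most $2(1-\rho)^{-1}\min(|\sigma_{ij}|,\lambda_{ij})$. Summing as at
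the end of Section \ref{proof.sec} gives (\ref{rate}) with another constant.

\section{Proofs}
\label{proof.sec}

We use two lemmas. The first is deterministic. It bounds the error of
thresholding without assuming that the noise is below the threshold.

\begin{lemma}\label{det}
For all real $y,z$,
\[
|s_\lambda(z)-y|\le(c+2)\big\{\min(|y|,\lambda)+(|z-y|-\lambda)_+\big\}.
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{det}.} Let $d=(|z-y|-\lambda)_+$. By (iii),
$|s_\lambda(z)-y|\le2\lambda+d$. The interval $[z-\lambda,z+\lambda]$ contains
a point $y'$ with $|y'-y|=d$, so (i) gives
$|s_\lambda(z)-y|\le c|y'|+|y|\le(c+1)|y|+cd$. Take the smaller bound. \qed

\bigskip
From now on $n$ is large, and
\[
h=\delta\sqrt{\log p/n},\qquad L=nh^2=\delta^2\log p\ge1 .
\]
Let $m=3$ under (C1) and $m=\min(3,2+2\gamma)$ under (C2). In either case
$2<m\le3$,
\begin{equation}\label{small}
\ep|Y_i|^{2m}\le C\qquad\text{and}\qquad Lh=nh^3\le nh^m\to0 .
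\end{equation}
Put $r_{ij}=\ep Y_iY_j$ and $v_{ij}=\sqrt{\Var(Y_iY_j)}$, so that
$|r_{ij}|\le1$ and $\tau_0\le v_{ij}^2\le\kappa$. Let $\mathcal Z$ be the list
of the $p+p^2$ variables
\[
Y_i\quad(1\le i\le p),\qquad
Z_{ij}=(Y_iY_j-r_{ij})/v_{ij}\quad(1\le i,j\le p).
\]
Each $Z\in\mathcal Z$ has $\ep Z=0$, $\ep Z^2=1$ and $\ep|Z|^m\le C$. For any
function $Z$ of $\bX$, write $Z^{(k)}$ for its value at $\bX_k$, and let
$\bar Z=n^{-1}\sum_kZ^{(k)}$ and $\|Z\|_n^2=n^{-1}\sum_k(Z^{(k)})^2$. Define
\begin{equation}\label{T}
T(Z)=\frac{|\bar Z|}{h}+\big|\|Z\|_n^2-1\big|-1 .
\end{equation}
The second lemma is the only probabilistic step.

\begin{lemma}\label{prob}
Under (C1) or (C2), with probability at least $1-O(\pi_n)$,
\begin{equation}\label{event}
\sum_{Z\in\mathcal Z}e^{L\,T(Z)}\le L .
\end{equation}
\end{lemma}

\noindent{\bf Proof of Lemma \ref{prob}.} Let $G$ be the event that
$(Y_i^{(k)})^2\le1/h$ for all $i,k$. By (\ref{small}), $1/h\ge n^{1/3}$.
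Markov's inequality gives
\[
\pr(G^c)\le\begin{cases}
K_1np\,e^{-\eta n^{1/3}}\le p^{-\delta^2/2}&\text{under (C1)},\\[2pt]
K_1np\,h^{2\gamma+2+\epsilon/2}
\le Cn^{-\epsilon/4}(\log n)^{\gamma+1+\epsilon/4}&\text{under (C2)},
\end{cases}
\]
so $\pr(G^c)=O(\pi_n)$. On $G$ we have
$|hZ^{(k)}|\le B:=\max(1,2/\sqrt{\tau_0})$ for all $Z\in\mathcal Z$ and all
$k$.

For $b=\pm1$ and every real $u$,
\[
e^{u+bu^2}I\{|u|\le B\}\le1+u+(\tfrac12+b)u^2+C|u|^m .
\]
For $|u|\le B$ this is Taylor's formula, since $|u|^3\le B|u|^m$. For $|u|>B$
the right side is positive once $C\ge2$. Take $u=ahZ$ with $a=\pm1$, take
expectations, and use $1+x\le e^x$. After multiplying by $e^{-bh^2}$ we get
\[
\ep\Big[e^{ahZ+bh^2(Z^2-1)}I\{|hZ|\le B\}\Big]\le e^{h^2/2+Ch^m}.
\]
By the definition of $T$,
\[
L\,T(Z)=-L+\max_{a,b=\pm1}\sum_{k=1}^n
\Big\{ahZ^{(k)}+bh^2\big((Z^{(k)})^2-1\big)\Big\}.
\]
Bound the largest of the four exponentials by their sum, and $I_G$ by
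$\prod_kI\{|hZ^{(k)}|\le B\}$. Independence of the observations and
(\ref{small}) yield
\[
\ep\big[e^{L\,T(Z)}I_G\big]\le4e^{-L/2+Cnh^m}\le5p^{-\delta^2/2}.
\]
By Markov's inequality, (\ref{event}) fails with probability at most
$\pr(G^c)+10p^{2-\delta^2/2}/L$. \qed

\bigskip
\noindent{\bf Proof of Theorem \ref{main}.} We show that (\ref{event}) implies
(\ref{rate}). Since $L\,T(Z)\le e^{L\,T(Z)}\le L$, we have $T(Z)\le1$, and so
\begin{equation}\label{crude}
|\bar Z|\le2h\quad\text{and}\quad\|Z\|_n\le\sqrt3
\qquad\text{for all }Z\in\mathcal Z .
\end{equation}
Write $s_0=s_0(p)$, $w_{ij}=\sqrt{\sigma_{ii}\sigma_{jj}}$ and
$t=2\sqrt\kappa\,h\le1$. The term $j=i$ in (\ref{class}) shows that
$\sigma_{ii}\le s_0$. Hence $w_{ij}\le s_0$.

We first express the error and the threshold through $Z_{ij}$. Let
$\tilde r_{ij}=\hat\sigma_{ij}/w_{ij}$. Then
$\tilde r_{ij}=\frac n{n-1}(r_{ij}+v_{ij}\bar Z_{ij}-\bar Y_i\bar Y_j)$, so
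(\ref{crude}) and $1/n\le h^2$ give
\begin{equation}\label{err}
\frac{\hat\sigma_{ij}-\sigma_{ij}}{w_{ij}}=\tilde r_{ij}-r_{ij}
=v_{ij}\bar Z_{ij}+O(h^2).
\end{equation}
By (\ref{crude}), (\ref{err}) and the triangle inequality for $\|\cdot\|_n$,
\begin{equation}\label{thr}
\frac{\lambda_{ij}}{h\,w_{ij}}
=\big\|v_{ij}Z_{ij}-\bar Y_iY_j-\bar Y_jY_i+\bar Y_i\bar Y_j
+r_{ij}-\tilde r_{ij}\big\|_n
=v_{ij}\|Z_{ij}\|_n+O(h).
\end{equation}
In particular $\lambda_{ij}\le t\,w_{ij}$, because
$v_{ij}\|Z_{ij}\|_n\le\sqrt{3\kappa}$.

Next we bound the total excess. Since $-x\le|x^2-1|-1$ for $x\ge0$, equations
(\ref{err}) and (\ref{thr}) give
\begin{equation}\label{excess}
\frac{|\hat\sigma_{ij}-\sigma_{ij}|-\lambda_{ij}}{h\,v_{ij}w_{ij}}
\le\frac{|\bar Z_{ij}|}{h}-\|Z_{ij}\|_n+Ch\le T(Z_{ij})+Ch .
\end{equation}
Now $h\,v_{ij}w_{ij}\le ts_0/2$ and $u_+\le e^{Lu}/L$. By (\ref{event}) and
$Lh\to0$,
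\[
\sum_{i,j}\big(|\hat\sigma_{ij}-\sigma_{ij}|-\lambda_{ij}\big)_+
\le\frac{ts_0}{2}\cdot\frac{e^{CLh}}{L}\sum_{i,j}e^{L\,T(Z_{ij})}\le ts_0 .
\]

Finally, $\min(|\sigma_{ij}|,\lambda_{ij})\le|\sigma_{ij}|^q(t\,w_{ij})^{1-q}$.
Lemma \ref{det} and (\ref{class}) therefore give, for every $i$,
\[
\sum_{j=1}^p|s_{\lambda_{ij}}(\hat\sigma_{ij})-\sigma_{ij}|
\le(c+2)(t^{1-q}s_0+ts_0)\le2(c+2)\,s_0\,t^{1-q}.
\]
As $\hat\bS^\star(\delta)-\bS_0$ is symmetric, this is (\ref{rate}). \qed

\begin{thebibliography}{99}

\bibitem{AS} Al-Ghattas, O. and Sanz-Alonso, D. (2024). Covariance operator
estimation via adaptive thresholding. arXiv:2405.18562.

\bibitem{BL} Bickel, P. J. and Levina, E. (2008). Covariance regularization by
thresholding. {\it Ann. Statist.} {\bf 36}, 2577--2604.

\bibitem{CL} Cai, T. and Liu, W. (2011). Adaptive thresholding for sparse
covariance matrix estimation. {\it J. Amer. Statist. Assoc.} {\bf 106},
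672--684. arXiv:1102.2237.

\bibitem{CZ} Cai, T. T. and Zhou, H. H. (2012). Optimal rates of convergence
for sparse covariance matrix estimation. {\it Ann. Statist.} {\bf 40},
2389--2420.

\bibitem{DM} Deshpande, Y. and Montanari, A. (2016). Sparse PCA via covariance
thresholding. {\it J. Mach. Learn. Res.} {\bf 17}. arXiv:1311.5179.

\bibitem{DJ} Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial
adaptation by wavelet shrinkage. {\it Biometrika} {\bf 81}, 425--455.

\bibitem{EK} El Karoui, N. (2008). Operator norm consistent estimation of
large-dimensional sparse covariance matrices. {\it Ann. Statist.} {\bf 36},
2717--2756.

\bibitem{FLM} Fan, J., Liao, Y. and Mincheva, M. (2013). Large covariance
estimation by thresholding principal orthogonal complements. {\it J. R. Stat.
Soc. Ser. B} {\bf 75}, 603--680.

\bibitem{JSW} Jing, B.-Y., Shao, Q.-M. and Wang, Q. (2003). Self-normalized
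Cram\'er-type large deviations for independent random variables. {\it Ann.
Probab.} {\bf 31}, 2167--2215.

\bibitem{RLZ} Rothman, A. J., Levina, E. and Zhu, J. (2009). Generalized
thresholding of large covariance matrices. {\it J. Amer. Statist. Assoc.}
{\bf 104}, 177--186.

\bibitem{S} Shao, Q.-M. (1999). A Cram\'er type large deviation result for
Student's $t$-statistic. {\it J. Theoret. Probab.} {\bf 12}, 385--398.

\bibitem{ZG} Zhang, W. and Gao, Z. (2026). Adaptive long-run variance
thresholding for sparse covariance estimation in high-dimensional time series.
arXiv:2605.14491.

\end{thebibliography}

\end{document}
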